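# When Does Unbalanced Optimal Transport Correct Class Imbalance?

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbalanced optimal transport is used in domain translation so that objects keep their class when the class proportions of the two domains differ. Experiments show that this comes at the expense of fidelity to the target, but it has been unclear whether a better marginal penalty could avoid the loss. We settle this question in a model with a class attribute of range $\Delta$ and $d$ further features, which are strongly log-concave and may be correlated. Consider any penalty that obeys the data-processing inequality, such as an $f$-divergence. When $\Delta=O(d^{1/4})$, any fixed gain in class accuracy over what balanced plans allow costs a distortion of order at least $d/\Delta^4$ inside the classes, in squared Wasserstein distance. For two classes, imbalance can be corrected without distortion exactly when $\Delta\gg d^{1/4}$. Below this threshold, we find the exact optimal accuracy–distortion curve for i.i.d. features and show that the KL penalty attains it. Finally, we remove the barrier by relaxing the marginal with the relative Fisher information. This problem is convex, uses no labels, and reduces the distortion at fixed separation from $\Omega(d)$ to $O(1/d)$.

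## 1 Introduction

A balanced transport plan has to reproduce both marginals. If a class makes up three quarters of the source and one quarter of the target, at least half of all objects must change class. The standard remedy is unbalanced optimal transport (UOT) or its entropic version (UEOT), which replaces the marginal constraints by divergence penalties [6, 15, 19]. Class imbalance is one of the main motivations for continuous unbalanced solvers [9, 12].

Gazdieva, Asadulaev, Burnaev and Korotin [12] construct a light solver and prove that it can approximate the UEOT plan arbitrarily well. Their experiments raise a question about that plan itself. On 512-dimensional image codes, weaker penalties improve the accuracy of keeping the class but move the output away from the target distribution. They tune the penalty strength by ablation and prefer KL to $\chi^2$ on empirical grounds. Is this trade-off unavoidable, and which penalty handles it best?

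**Contributions.** We prove a lower bound on distortion that holds for all data-processing penalties (§4.1, §4.2). We show that it is sharp, which gives the threshold $d^{1/4}$ and the optimal trade-off curve (§4.3). We then introduce a Fisher relaxation and prove that, without labels, it approximates the plan of an oracle that knows the target classes (§4.4).

**Notations.** We identify absolutely continuous measures with their densities. A plan $\gamma$ has marginals $\gamma_x,\gamma_y$ and mass $\|\gamma\|_1$. For positive measures, $\mathrm{KL}$ is the divergence generated by $t\log t-t+1$. We write $W_2$ for the Wasserstein distance, $\mathrm{TV}$ for total variation, and $\mathrm{MI}(\pi)=\mathrm{KL}(\pi\|\pi_x\otimes\pi_y)$. For probability vectors, Hilbert's projective distance is
$$d_H(\beta,b)=\max_{j,k}\log\frac{\beta_j/b_j}{\beta_k/b_k},$$
where indices with $b_k=0$ are omitted. We set $\operatorname{logit}t=\log\frac{t}{1-t}$ and denote its inverse by $\operatorname{expit}$.

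## 2 Background

**Marginal penalties.** Let $q$ be a probability density. A functional $D$ on finite measures $\lambda\ll q$, with values in $(-\infty,\infty]$, is a *data-processing penalty* for $q$ if
$$D(\lambda P)\le D(\lambda)\qquad\text{for every Markov kernel }P\text{ with }qP=q.$$
Examples include all $f$-divergences, Rényi divergences, constraints to a divergence ball, the constraint $\lambda\le q$ of partial transport, and the hard constraint $\lambda=q$. We assume neither convexity nor smoothness.

**Unbalanced formulation.** Fix densities $p,q$, a number $\varepsilon\ge0$, and $\varepsilon_0\in\{0,\varepsilon\}$. For data-processing penalties $D_1$ (for $p$) and $D_2$ (for $q$), consider
$$\min_{\gamma\ge0}\ \int c\,d\gamma+\varepsilon\,\mathrm{KL}(\gamma\|p\otimes q)+D_1(\gamma_x)+D_2(\gamma_y),\tag{1}$$
$$c(x,y)=\tfrac12|x-y|^2+\varepsilon_0\log p(x)+\varepsilon_0\log q(y).$$
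The choice $\varepsilon_0=\varepsilon$ gives, up to a constant, the differential-entropy problem of [12]. The choice $\varepsilon_0=0$ gives the formulation of [19], and $\varepsilon=0$ gives UOT.

Plans are required to have finite mass and second moment, marginals $\gamma_x\ll p$ and $\gamma_y\ll q$, and each term of $c$ integrable. A *solution* is a nonzero minimizer with finite objective. Its normalization is $\pi=\gamma/\|\gamma\|_1$.

**Accuracy and distortion.** Let $p=\sum_k a_kp_k$ and $q=\sum_k b_kq_k$, with $a_k\ge0$ and $b_k>0$. A class with $a_k=0$ represents outliers in the target.

Given $(x,y)\sim\pi$, draw labels $i,j$ independently with probabilities $a_ip_i(x)/p(x)$ and $b_jq_j(y)/q(y)$. Let $\alpha,\beta$ be the laws of these labels. Let $\hat p_i$ be the law of $x$ given $i$, and $\hat q_j$ the law of $y$ given $j$. With $w=\pi_y/q$,
$$\beta_j=b_j\int w\,dq_j,\qquad \hat q_j=\frac{b_j}{\beta_j}\,w\,q_j.\tag{2}$$
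The *keep accuracy*, named after the metric of [12], is $\mathrm{keep}=\mathbb P(i=j)$. It is at most $1-\mathrm{TV}(\alpha,\beta)$, and hence at most $1-\mathrm{TV}(a,b)$ for balanced plans.

The *KL distortion* $\kappa$ is the largest of $\mathrm{KL}(\hat p_i\|p_i)$ and $\mathrm{KL}(\hat q_j\|q_j)$ over labels of positive probability. A plan that changes only the class weights has $\kappa=0$.

**Translation model.** Write $x=(s,u)$ and $y=(t,z)$. The attributes $s,t\in\mathbb R^{d_0}$ carry the class, and the features $u,z\in\mathbb R^d$ carry the domain:
$$p_k=\rho_k\otimes\mu,\qquad q_k=\rho_k\otimes\nu .$$
The task is to turn $\mu$ into $\nu$ while keeping the class.

Let $\pi^0$ be the balanced optimal plan between $\mu$ and $\nu$. Let $\phi,\psi$ be its potentials for the cost $c(u,z)$ formed from $\mu,\nu$ as in (1). Thus $\pi^0=e^{(\phi\oplus\psi-c)/\varepsilon}\,\mu\otimes\nu$ if $\varepsilon>0$, and $\phi,\psi$ are Kantorovich potentials if $\varepsilon=0$. In both cases
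$$\nabla\psi(z)=z-\mathbb E_{\pi^0}[u\mid z]+\varepsilon_0\nabla\log\nu(z).\tag{3}$$

We let $d\to\infty$ with $a,b,\varepsilon,\varepsilon_0$ and a constant $M\ge1$ fixed. All distributions and both penalties may depend on $d$. We use three assumptions.

- **(A1)** The densities $\rho_k$ are supported in a common set of diameter $\Delta\ge1$. Put $\Lambda=\Delta^2/2+\varepsilon_0\Omega$, where $\Omega$ bounds the oscillations of $\log\sum_k a_k\rho_k$ and $\log\sum_k b_k\rho_k$ on the sets where they are finite. If $\varepsilon_0=0$, put $\Lambda=\Delta^2/2$.
- **(A2)** $\mu=e^{-U_1}$ and $\nu=e^{-U_2}$, where $U_n\in C^2$ and $M^{-1}I\preceq\nabla^2U_n\preceq MI$. Moreover, $W_2^2(\mu,\nu)\le Md$.
- **(A3)** $\int|\nabla\phi|^2d\mu\ge d/M$ and $\int|\nabla\psi|^2d\nu\ge d/M$.

Assumption (A3) says that translation changes the features by a constant amount per coordinate. For $\varepsilon=0$, both integrals equal $W_2^2(\mu,\nu)$. For any $\varepsilon$, formula (3) shows that (A3) holds when the means of $\mu$ and $\nu$ are at least $\sqrt{d/M}$ apart.

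The features are *i.i.d.* if $\mu=\mu_1^{\otimes d}$ and $\nu=\nu_1^{\otimes d}$ for fixed laws on $\mathbb R$. Denoting their potentials by $\phi_1,\psi_1$, we set
$$\sigma_1^2=\operatorname{Var}_{\mu_1}\phi_1,\qquad \sigma_2^2=\operatorname{Var}_{\nu_1}\psi_1 .$$
In this case (A3) holds for some $M$ exactly when $\sigma_1,\sigma_2>0$.

## 3 Related Work

**Unbalanced transport for imbalanced data.** The papers [9, 11, 12] show empirically that relaxing the marginals reduces matching across classes. The guarantees of [12] concern approximation and estimation of the UEOT plan. Those of [9] identify a UOT plan as a balanced plan between reweighted marginals. Neither determines whether the reweighting follows the classes.

**Robustness and high dimension.** Fatras et al. [11] bound the effect of a distant outlier on the UOT cost. Fatras [10] observes that UOT can favor outliers that lie close to the other domain. Yang and Zhang [21] study high-dimensional limits of KL-UOT between single Gaussians, including how its value and mass depend on the scaling of the penalty. We know of no earlier accuracy–distortion bound covering all $f$-divergences.

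**Explicit class reweighting.** Another approach adjusts the class proportions directly, using labels or estimated clusters [17, 18, 22]. The oracle in §4.4 is of the type studied by Redko et al. [18].

| Relaxation | Separation for $\mathrm{keep}\to1$ and $\kappa\to0$ | Distortion for a fixed gain, at fixed large $\Delta$ |
|---|---|---|
| None (balanced) | No separation suffices | No gain is possible |
| Any data-processing penalty | $\Delta\gg d^{1/4}$ is necessary | $\Omega(d)$ |
| KL penalty | $\Delta\gg d^{1/4}$ is sufficient | $\Omega(d)$ |
| Fisher penalty (§4.4) | Any $\Delta\to\infty$ suffices | $O(1/d)$ |

*Table 1: Results of this paper in the two-class model of §4.3.*

## 4 Correcting Class Imbalance

All proofs are given in Appendix A.

### 4.1 What a Data-Processing Penalty Can Reweight

The first result holds for arbitrary densities $p,q$. For a solution of (1), put $\bar x(y)=\mathbb E_\pi[x\mid y]$ and
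$$\Xi(y,y')=\tfrac12|y'-\bar x(y)|^2-\tfrac12|y-\bar x(y)|^2+\varepsilon_0\log\frac{q(y')}{q(y)} .$$

**Theorem 4.1 (Closer points receive at least as much weight).** *Let $w=\pi_y/q$ for a solution of (1). Every finite measure $Q$ on pairs $(y,y')$ whose marginals are absolutely continuous with respect to $q$ satisfies*
$$Q\{w(y)>w(y'),\ \Xi(y,y')<0\}=0 .$$

This suggests the following picture in the translation model. Changing the attribute raises $\Xi$ by at most $\Lambda$. The features travel a distance of order $\sqrt d$, so moving them back by about $\Lambda/\sqrt d$ cancels that increase. When $\Lambda\ll\sqrt d$, such a small move barely changes their distribution. The weight $w$ therefore cannot favor one class without also selecting atypical features.

### 4.2 The Barrier

**Theorem 4.2 (Reweighting requires distortion).** *Assume (A1)–(A3) and $\Lambda=O(\sqrt d)$. Take any sequence of data-processing penalties and solutions of (1). Let $\omega$ be the largest $W_2$ distance between the feature marginal of a class $\hat p_i$ and $\mu$, or between that of a class $\hat q_j$ and $\nu$.*

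*(i) If $\omega=o(\sqrt d)$, then*
$$d_H(\alpha,a)+d_H(\beta,b)\le C\,\frac{\Lambda\,\omega}{\sqrt d}+o(1),$$
*where $C$ does not depend on $d$ or on the penalties.*

*(ii) If $\liminf\mathrm{keep}>1-\mathrm{TV}(a,b)$, then*
$$2M\kappa\ \ge\ \omega^2\ \ge\ c_0\,d/\Lambda^2$$
*for some $c_0>0$ and all large $d$.*

*(iii) If the features are i.i.d., $\Lambda=o(\sqrt d)$ and $\kappa=o(d)$, then*
$$d_H(\alpha,a)\le\frac{(1+o(1))\Lambda}{\sigma_1}\sqrt{\frac{2\kappa}{d}}+o(1),\qquad d_H(\beta,b)\le\frac{(1+o(1))\Lambda}{\sigma_2}\sqrt{\frac{2\kappa}{d}}+o(1).$$

The theorem concerns exact solutions, and the penalties may be tuned with full knowledge of $p$ and $q$. More data or a better solver cannot remove the obstruction. Part (i) also covers outliers: if $\omega=o(\sqrt d/\Lambda)$, a target class absent from the source asymptotically retains its entire weight.

### 4.3 The Threshold and the Optimal Trade-off

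In the *two-class model*, $\rho_1$ and $\rho_2$ are uniform on $[0,1]$ and $[\Delta-1,\Delta]$, and $1>a_1>b_1>0$. Here $\Lambda=\Delta^2/2+O(1)$. Define the imbalance $\Gamma=\operatorname{logit}a_1-\operatorname{logit}b_1$ and the function
$$\mathcal K(h_1,h_2)=1-\big(\operatorname{expit}(\operatorname{logit}a_1-h_1)-\operatorname{expit}(\operatorname{logit}b_1+h_2)\big)_+ .$$
It equals $1$ exactly when $h_1+h_2\ge\Gamma$.

**Theorem 4.3 (Sharp threshold and optimality of KL).** *Consider the two-class model under (A2) and (A3), with $\Delta\to\infty$.*

*(i) Fix $h_1,h_2>0$ and use KL penalties with weights $\tau_n=\Delta^2/(2h_n)$. For large $d$, problem (1) has a solution with*
$$\mathrm{keep}\to\mathcal K(h_1,h_2),\qquad \kappa=O(d/\Delta^4)+o(1).$$

*(ii) If $\Delta/d^{1/4}\to\infty$, KL penalties achieve $\mathrm{keep}\to1$ and $\kappa\to0$. Otherwise, no data-processing penalties achieve both $\mathrm{keep}\to1$ and $\omega\to0$.*

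*(iii) Suppose that the features are i.i.d. and $\Delta=o(d^{1/4})$. Fix $r>0$. For any data-processing penalties,*
$$\kappa\le(2r^2+o(1))\frac{d}{\Delta^4}\quad\Longrightarrow\quad\limsup\mathrm{keep}\le\mathcal K\Big(\frac r{\sigma_1},\frac r{\sigma_2}\Big).$$
*The KL solution with $h_n=r/\sigma_n$ meets this distortion budget and attains the bound.*

In the regime of (iii), no data-processing penalty improves on KL at any point of the curve. The least distortion at which $\mathrm{keep}\to1$ is
$$\kappa^*\sim2\Big(\frac{\sigma_1\sigma_2\,\Gamma}{\sigma_1+\sigma_2}\Big)^2\frac{d}{\Delta^4}.\tag{4}$$

### 4.4 The Fisher Relaxation

A data-processing penalty charges the same for a reweighting wherever it takes place. We want a penalty that is small when the weight varies only between the classes. For a probability measure $\lambda=h^2q$ with $h$ locally Lipschitz, the relative Fisher information is
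$$\mathcal I(\lambda\|q)=4\int|\nabla h|^2\,dq .$$
We set it to $+\infty$ for other $\lambda$. It is convex in $\lambda$, since $h=(\sum_k\beta_kh_k^2)^{1/2}$ satisfies $|\nabla h|^2\le\sum_k\beta_k|\nabla h_k|^2$. A density $\rho$ satisfies the log-Sobolev inequality $\mathrm{LSI}(M)$ if $\mathrm{KL}(\cdot\|\rho)\le\frac M2\mathcal I(\cdot\|\rho)$.

Let $\mathcal C(\pi)=\frac12\mathbb E_\pi|x-y|^2+\varepsilon\,\mathrm{KL}(\pi\|p\otimes q)$. We propose the convex problem
$$\inf_{\pi:\ \pi_x=p}\ \mathcal C(\pi)+\tau\,\mathcal I(\pi_y\|q).\tag{5}$$
It uses neither labels nor the number of classes. We compare it with an oracle that knows the target classes and may change only their weights:
$$\mathrm{OPT}=\min\big\{\mathcal C(\pi):\ \pi_x=p,\ \pi_y\in\operatorname{conv}(q_1,\dots,q_K)\big\}.\tag{6}$$
The feasible set is weakly compact and $\mathcal C$ is lower semicontinuous, so a minimizer $\pi^{\rm or}$ exists.

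The overlap of the classes is measured by $\eta=\max_k\mathcal I(q_k\|q)$. It is zero when their supports are at positive distance from each other.

**Theorem 4.4 (Oracle inequality).** *Let $p$ and $q=\sum_kb_kq_k$ be any densities with finite second moments. Suppose that each $q_k$ satisfies $\mathrm{LSI}(M)$ and that $\eta<\infty$. Let $\tau\ge2M^2$, let $\pi$ be within $\xi$ of the infimum in (5), and put*
$$\mathcal E=2(\tau\eta+\xi)+2M^2\,\mathrm{OPT}/\tau .$$
*Then $\sum_j\beta_j\mathrm{KL}(\hat q_j\|q_j)\le M\mathcal E/\tau$. Moreover, there is a plan $\tilde\pi$, feasible for (6), such that*
$$W_2^2(\pi,\tilde\pi)\le2M^2\mathcal E/\tau,\qquad \mathcal C(\tilde\pi)\le\mathrm{OPT}+\mathcal E .$$
*If $\varepsilon>0$, then also $\mathrm{KL}(\tilde\pi\|\pi^{\rm or})\le\mathcal E/\varepsilon$.*

This theorem does not assume the translation model, and the dimension does not appear explicitly. In the model it has the following consequence.

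**Corollary 4.5 (No barrier for the Fisher penalty).** *Consider the translation model under (A2). Suppose that each $\rho_k$ satisfies $\mathrm{LSI}(M)$ and has total variance at most $M$, that their means are pairwise at least $\Delta_0$ apart, and that $\eta\le1/d$. Take $\tau=d\ge2M^2$ and $\xi\le1$. Then*
$$\mathrm{keep}\ge1-\frac{C}{\Delta_0^2},\qquad\sum_j\beta_j\mathrm{KL}(\hat q_j\|q_j)\le\frac Cd ,$$
*where $C$ depends only on $M,\varepsilon,b$. If all $a_k>0$ and $\Delta_0$ exceeds a constant independent of $d$, then $\kappa=O(1/d)$.*

### 4.5 Connection to Related Prior Works

For unregularized partial transport, Theorem 4.1 corresponds to the interior ball property of Caffarelli and McCann [4]. Our version covers all data-processing penalties and allows entropy.

The proofs of Lemma A.1 and Theorem 4.4 use the shadow construction of Eckstein and Nutz [8]. The quadratic growth estimate used for $\varepsilon=0$ is the standard one from [13].

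The insensitivity of the Fisher divergence to the weights of isolated components is a known weakness of score matching [14, 20]. Problem (5) uses that insensitivity deliberately.

## 5 Examples

### 5.1 Disjoint Classes with Gaussian Features

Take the two-class model with $a=(\frac34,\frac14)$ and $b=(\frac14,\frac34)$, the proportions used in the planar experiment of [12]. Let $\mu_1=\mathcal N(0,1)$, $\nu_1=\mathcal N(1,1)$ and $\varepsilon=0$. Then $\sigma_1=\sigma_2=1$ and $\Gamma=\log9$.

Balanced plans have $\mathrm{keep}\le\frac12$. For $1\ll\Delta\ll d^{1/4}$, formula (4) shows that full correction with the best data-processing penalty costs $\kappa^*\sim2(\log3)^2d/\Delta^4$. Since $\eta=0$, the Fisher plan has $\mathrm{keep}\to1$ and $\kappa=O(1/d)$.

### 5.2 Overlapping Classes

Let $\rho_1,\rho_2$ be $\mathcal N(\pm R,1)$ conditioned on $[-2R,2R]$, and let $\varepsilon_0=0$. Both satisfy $\mathrm{LSI}(1)$. With $q_0=b_1\rho_1+b_2\rho_2$, we have $|(\log(\rho_1/q_0))'|=2Rb_2\rho_2/q_0$. Hence
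$$\mathcal I(\rho_1\|q_0)\le4R^2\int\frac{b_2\rho_1\rho_2}{q_0}\le CR^2\int\sqrt{\rho_1\rho_2}\le C'R^2e^{-R^2/2},$$
and the same bound holds for $\rho_2$.

For $R=2\sqrt{\log d}$, Corollary 4.5 gives $\mathrm{keep}\to1$ and $\kappa=O(1/d)$. By Theorem 4.2, any data-processing penalty needs distortion of order at least $d/\log^2d$ for any fixed gain.

## 6 Discussion

**Potential impact.** In our model, the trade-off between keeping classes and matching the target is a property of problem (1) itself. Among data-processing penalties, KL is already optimal in the regime of Theorem 4.3(iii), with weight proportional to the squared class separation. Further improvement requires a penalty that uses the geometry of the data, and (5) is one such penalty. A light solver for (5) is a natural next step. Limitations are discussed in Appendix B.

## References

[1] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

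[2] S. Bobkov, I. Gentil, M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.*, 2001.

[3] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.

[4] L. Caffarelli, R. McCann. Free boundaries in optimal transport and Monge–Ampère obstacle problems. *Ann. of Math.*, 2010.

[5] S. Chewi, A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. arXiv:2203.04954.

[6] L. Chizat, G. Peyré, B. Schmitzer, F.-X. Vialard. Scaling algorithms for unbalanced optimal transport problems. *Math. Comp.*, 2018.

[7] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.

[8] S. Eckstein, M. Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM J. Math. Anal.*, 2022.

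[9] L. Eyring et al. Unbalancedness in neural Monge maps improves unpaired domain translation. arXiv:2311.15100.

[10] K. Fatras. On making optimal transport robust to all outliers. arXiv:2206.11988.

[11] K. Fatras, T. Séjourné, N. Courty, R. Flamary. Unbalanced minibatch optimal transport; applications to domain adaptation. arXiv:2103.03606.

[12] M. Gazdieva, A. Asadulaev, E. Burnaev, A. Korotin. Light unbalanced optimal transport. *NeurIPS*, 2024. arXiv:2303.07988.

[13] N. Gigli. On Hölder continuity-in-time of the optimal transport map towards measures along a curve. *Proc. Edinb. Math. Soc.*, 2011.

[14] F. Koehler, A. Heckett, A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*, 2023.

[15] M. Liero, A. Mielke, G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.*, 2018.

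[16] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.

[17] A. Rakotomamonjy et al. Optimal transport for conditional domain matching and label shift. arXiv:2006.08161.

[18] I. Redko, N. Courty, R. Flamary, D. Tuia. Optimal transport for multi-source domain adaptation under target shift. *AISTATS*, 2019.

[19] T. Séjourné, G. Peyré, F.-X. Vialard. Unbalanced optimal transport, from theory to numerics. arXiv:2211.08775.

[20] L. K. Wenliang, H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. Preprint, 2020.

[21] J. Yang, Y. Zhang. High-dimensional spectral limits for Gaussian KL-unbalanced optimal transport. arXiv:2608.26693.

[22] A. Khodabandeh Yalabadi et al. Disentangling marginal capacity from geometry in optimal-transport label transfer. arXiv:2610.14853.

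## A Proofs

We use the following known facts.

- **(F1)** A density $e^{-U}$ with $\nabla^2U\succeq M^{-1}I$ satisfies $\mathrm{LSI}(M)$, and so does its normalized restriction to a ball. Products of $\mathrm{LSI}(M)$ measures satisfy $\mathrm{LSI}(M)$. If $\rho$ satisfies $\mathrm{LSI}(M)$, then it satisfies the Poincaré, Talagrand and Herbst inequalities [1, 2, 16]:
$$\operatorname{Var}_\rho f\le M\!\int\!|\nabla f|^2d\rho,\qquad W_2^2(\lambda,\rho)\le2M\,\mathrm{KL}(\lambda\|\rho),\qquad \log\!\int\! e^fd\rho\le\!\int\! f\,d\rho+\tfrac M2\operatorname{Lip}(f)^2 .$$
- **(F2)** Under (A2), $T(z)=\mathbb E_{\pi^0}[u\mid z]$ is the $M$-Lipschitz gradient of a convex function $\Phi$ ([3] for $\varepsilon=0$; [5, Theorem 4] for $\varepsilon>0$). For $\varepsilon>0$, the Hessian of $-\log\pi^0(\cdot\mid z)$ is at least $M^{-1}I$ [5, Lemma 1]. The same holds with $u$ and $z$ exchanged.
- **(F3)** Probability measures satisfy the entropy inequality $\int f\,d\lambda\le\mathrm{KL}(\lambda\|\rho)+\log\int e^fd\rho$.

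Below, $C$ denotes constants independent of $d$ and of the penalties. By (A2) and (F1), every coupling of $\mu$ and $\nu$ has $\mathbb E|u-z|^2\le Cd$. Integration by parts gives $\int|\nabla U_2|^2d\nu=\int\operatorname{tr}\nabla^2U_2\,d\nu\le Md$. Together with (3) and (F2), this yields
$$\operatorname{Lip}(\nabla\psi)\le C,\qquad\int|\nabla\psi|^2d\nu\le Cd,\tag{7}$$
and likewise for $\phi$. We write $J(\pi)=\frac12\mathbb E_\pi|x-y|^2+\varepsilon\,\mathrm{MI}(\pi)$, both for full plans and for feature plans.

### A.1 Proof of Theorem 4.1

Suppose that the set has positive $Q$-measure, and restrict $Q$ to it. Restrict further to a subset of positive measure on which $y$, $y'$, $\bar x(y)$, $w(y)$, $\log q(y)$, $\log q(y')$ and the two marginal densities of $Q$ relative to $q$ are bounded. After rescaling, the marginals of $Q$ satisfy $Q_1,Q_2\le q/2$.

Let $Q^\top$ be $Q$ with its coordinates exchanged, and put $R=(w(y)-w(y'))\,Q$. Then $R$ is a nonzero positive measure whose first marginal satisfies $R_1\le\pi_y/2$. Define Markov kernels $P,P'$ by
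$$q(dy)P(y,dy')=Q+Q^\top+(q-Q_1-Q_2)(dy)\,\delta_y(dy'),$$
$$\pi_y(dy)P'(y,dy')=R+(\pi_y-R_1)(dy)\,\delta_y(dy').$$
The first measure is symmetric, so $qP=q$. For bounded $f$, expanding the definitions gives
$$\int f\,d(\pi_yP)=\int f\,d\pi_y+\int\big(f(y')-f(y)\big)\,dR=\int f\,d(\pi_yP').$$

Let $\pi'$ be obtained by applying $P'$ to the second coordinate of $\pi$, and set $\gamma'=\|\gamma\|_1\pi'$. Then $\gamma'_x=\gamma_x$ and $\gamma'_y=\gamma_yP$, so neither penalty increases. Next, consider the decomposition
$$\mathrm{KL}(\pi\|p\otimes q)=\mathrm{MI}(\pi)+\mathrm{KL}(\pi_x\|p)+\mathrm{KL}(\pi_y\|q).\tag{8}$$
The first term does not increase, by data processing for $P'$. The last does not increase, by data processing for $P$. The mass is unchanged, so the entropic term in (1) does not increase either.

Finally, $\int c\,d(\pi'-\pi)=\int\Xi\,dR<0$. This contradicts the optimality of $\gamma$. ∎

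### A.2 Proof of Theorem 4.2

By symmetry, it suffices to treat the target side. Call a sequence of $C^1$ vector fields $V:\mathbb R^d\to\mathbb R^d$ *admissible* if
$$\operatorname{Lip}(V)\le C,\qquad\int|V|^2d\nu\le Cd,\qquad m:=\int\langle V,\nabla\psi\rangle\,d\nu\ge d/C .$$
For such a field, put
$$g(u,z)=\langle V(z),\,z-u-\varepsilon_0\nabla U_2(z)\rangle .$$
The next two lemmas assume (A1)–(A3), $\Lambda=O(\sqrt d)$ and $\omega=o(\sqrt d)$.

**Lemma A.1.** *For admissible $V$, $\ \mathbb E_\pi|g-m|=o(d)$.*

*Proof.* *Step 1.* By convexity of $W_2^2$, the feature marginals of $\pi$ are within distance $\omega$ of $\mu$ and $\nu$. Couple $x\sim\pi_x$ with $u^*\sim\mu$, and $y\sim\pi_y$ with $z^*\sim\nu$, so that $\mathbb E|u-u^*|^2$ and $\mathbb E|z-z^*|^2$ are at most $\omega^2$. These couplings define Markov kernels in both directions. Applying kernels independently to the two coordinates of a plan cannot increase its mutual information.

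Applied to $\pi^0$, the kernels produce a plan with the same marginals as $\pi$. By (8), $\pi$ minimizes $J$ among such plans. Hence
$$J(\pi)\le J(\pi^0)+\Delta^2/2+C\omega\sqrt d .$$
Applied to $\pi$, the reverse kernels produce a coupling $\tilde\pi$ of $\mu$ and $\nu$ with $J(\tilde\pi)\le J(\pi)+C\omega\sqrt d$. Writing $\pi_{uz}$ for the joint law of the features under $\pi$, we obtain
$$J(\tilde\pi)-J(\pi^0)=o(d),\qquad W_2^2(\pi_{uz},\tilde\pi)\le2\omega^2 .$$

*Step 2.* If $\varepsilon>0$, then $J(\tilde\pi)-J(\pi^0)=\varepsilon\,\mathrm{KL}(\tilde\pi\|\pi^0)$. Talagrand's inequality, applied conditionally on $z$ using (F2), gives $W_2^2(\tilde\pi,\pi^0)\le2M\,\mathrm{KL}(\tilde\pi\|\pi^0)$.

If $\varepsilon=0$, the conjugate $\Phi^*$ is $M^{-1}$-strongly convex. Therefore
$$J(\tilde\pi)-J(\pi^0)=\int\big(\Phi(z)+\Phi^*(u)-\langle u,z\rangle\big)d\tilde\pi\ge\frac1{2M}\int|u-T(z)|^2d\tilde\pi\ge\frac{W_2^2(\tilde\pi,\pi^0)}{2M}.$$
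In both cases, $W_2(\pi_{uz},\pi^0)=o(\sqrt d)$.

*Step 3.* By (3), $g=\langle V,\nabla\psi\rangle+\langle V,T(z)-u\rangle$. Under $\pi^0$, the first term has mean $m$. Its gradient is bounded by $C(|V|+|\nabla\psi|)$, so its variance is $O(d)$ by Poincaré's inequality. The second term has second moment at most $M\int|V|^2d\nu$, by (F1) and (F2). Thus $\mathbb E_{\pi^0}|g-m|=O(\sqrt d)$.

The function $g$ is the inner product of two $C$-Lipschitz maps with $L^2(\pi^0)$ norms $O(\sqrt d)$. Under an optimal coupling of $\pi_{uz}$ and $\pi^0$, its two values therefore differ in $L^1$ by at most $C(\sqrt d\,W_2+W_2^2)=o(d)$. ∎

Let $\bar z$ be the mean of $\nu$. Let $B'\subset B$ be the balls around $\bar z$ of radii $\frac32\sqrt{Md}$ and $2\sqrt{Md}$. Under $\nu$, the variable $|z-\bar z|$ has mean at most $\sqrt{Md}$ and variance at most $M$. Hence $\nu(B')\to1$. Since $\omega=o(\sqrt d)$, also $\pi(z\in B)\to1$. The Lipschitz and $L^2$ bounds give
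$$|V(z)|+|\nabla U_2(z)|\le C\big(\sqrt d+|z-\bar z|\big).\tag{9}$$

For small $\theta>0$, the map $S(z)=z-\theta V(z)$ is a diffeomorphism of $\mathbb R^d$. Define
$$\ell(z)=U_2(z)-U_2(Sz)+\log\det\big(I-\theta\nabla V(z)\big).$$
The change of variables formula then reads
$$\int f(Sz)\,e^{\ell(z)}\,d\nu(z)=\int f\,d\nu.\tag{10}$$

**Lemma A.2.** *For admissible $V$, there are $\theta=(1+o(1))\Lambda/m$ and sets $A\subset\{y:z\in B\}$ with the following property. If $j$ maximizes $\beta_j/b_j$, then $\hat q_j(A)\to1$ and*
$$d_H(\beta,b)\le-\log\int_Ae^{\ell(z)}\,d\hat q_j.\tag{11}$$

*Proof.* Write $\bar x(y)=(\bar s,\bar u)$ and
$$\bar g(y)=\mathbb E_\pi[g\mid y]=\langle V(z),\,z-\bar u-\varepsilon_0\nabla U_2(z)\rangle .$$
By Lemma A.1 and Jensen's inequality, $\bar g/m\to1$ in $\pi_y$-probability. Choose $\delta=\delta_d\to0$, with $\delta\ge d^{-1/4}$, so slowly that the set
$$A=\{y:\ z\in B,\ \bar g(y)\ge(1-\delta)m\}$$
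has $\pi_y(A)\to1$. Since $\beta_j\ge b_j$, it follows that $\hat q_j(A)\to1$. Set $\theta=(1+3\delta)\Lambda/m=O(d^{-1/2})$.

Fix a class $k$. Let $Q$ be the joint law of $y=(t,z)$ and $y'=(t',Sz)$, where $t\sim\rho_j$, $t'\sim\rho_k$ and $z\sim\nu$ are independent. Both marginals of $Q$ are absolutely continuous with respect to $q$.

By (A1), $|t'-\bar s|\le\Delta$, so the attribute contributes at most $\Lambda$ to $\Xi(y,y')$. By convexity, $U_2(z)-U_2(Sz)\le\theta\langle\nabla U_2(z),V(z)\rangle$. For $y\in A$ and large $d$, we obtain
$$\Xi(y,y')\le\Lambda-\theta\bar g(y)+\tfrac12\theta^2|V(z)|^2\le\Lambda\Big[1-(1+3\delta)(1-\delta)+\frac{C\Lambda}{d}\Big]<0 .$$
Theorem 4.1 now gives $w(y')\ge w(y)$ for $Q$-almost all pairs with $y\in A$. By (2) and (10),
$$\frac{\beta_k}{b_k}=\int w(y')e^{\ell(z)}dQ\ \ge\ \int_Aw(y)e^{\ell(z)}dq_j=\frac{\beta_j}{b_j}\int_Ae^{\ell}\,d\hat q_j .$$
As $k$ is arbitrary, (11) follows. ∎

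**Proof of part (i).** *Step 1: a smooth field.* Let $L$ be the Lipschitz bound in (7), let $N$ be a standard Gaussian vector, and set
$$V(z)=\mathbb E\,\nabla\psi(z+\zeta N),\qquad\zeta=\frac1{2L\sqrt M}.$$
Then $V$ is $L$-Lipschitz and $|V-\nabla\psi|\le\frac12\sqrt{d/M}$. By (A3), $m\ge d/(2M)$, so $V$ is admissible.

Gaussian integration by parts gives $\nabla V(z)=\zeta^{-1}\mathbb E[\nabla\psi(z+\zeta N)N^\top]$. The coordinates of $N$ are orthonormal in $L^2$. Bessel's inequality, applied to each row, therefore gives the Hilbert–Schmidt bound
$$\|\nabla V(z)-\nabla V(z')\|_{\rm HS}\le\zeta^{-1}L\,|z-z'|.\tag{12}$$

*Step 2: control of $\ell$.* The gradient of $U_2(z)-U_2(Sz)$ is
$$\nabla U_2(z)-\nabla U_2(Sz)+\theta\,\nabla V(z)^\top\nabla U_2(Sz).$$
By (9), its norm on $B$ is at most $C\theta\sqrt d$. On matrices of operator norm at most $\frac12$, the map $X\mapsto\log\det(I-X)$ is $2\sqrt d$-Lipschitz in the Hilbert–Schmidt norm. Combining this with (12), we get
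$$\operatorname{Lip}(\ell|_B)\le C\theta\sqrt d\le C\Lambda/\sqrt d=O(1).\tag{13}$$

By (9) and $\theta\to0$, the map $S$ sends the complement of $B$ outside $B'$. Hence $B'\subset S(B)$, and (10) gives
$$\int_Be^\ell d\nu=\nu(S(B))\to1 .$$
By Jensen's inequality, the mean of $\ell$ under $\nu(\cdot\mid B)$ is at most $o(1)$. Herbst's inequality and (13) then give $\int_Be^{2\ell}d\nu\le C$.

*Step 3: conclusion.* Couple $\hat y=(\hat t,\hat z)\sim\hat q_j$ with $z\sim\nu$ so that $\mathbb E|\hat z-z|^2\le\omega^2$. The event $G=\{\hat y\in A,\ z\in B\}$ has probability tending to one. By Step 2 and Cauchy–Schwarz,
$$Z:=\mathbb E\big[\mathbf 1_Ge^{\ell(z)}\big]\to1 .$$
Apply Jensen's inequality under the probability density $\mathbf 1_Ge^{\ell(z)}/Z$. Then use (13) and Cauchy–Schwarz:
$$\log\int_Ae^\ell d\hat q_j\ \ge\ \log Z-\frac1Z\,\mathbb E\big[\mathbf 1_Ge^{\ell(z)}|\ell(\hat z)-\ell(z)|\big]\ \ge\ -o(1)-C\frac{\Lambda\omega}{\sqrt d}.$$
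Together with (11), this proves (i).

**Proof of part (ii).** Talagrand's inequality and data processing give $\omega^2\le2M\kappa$. Suppose that $\Lambda\omega/\sqrt d\to0$ along a subsequence. Since $\Lambda\ge\frac12$, part (i) applies along it and gives $\alpha\to a$ and $\beta\to b$. Then $\mathrm{keep}\le1-\mathrm{TV}(a,b)+o(1)$, a contradiction.

**Proof of part (iii).** For $v\in C_c^2(\mathbb R)$, put $\mathsf Dv=-(v\nu_1)'/\nu_1$. Norms and inner products in this part are those of $L^2(\nu_1)$.

Each $\mathsf Dv$ is bounded and centered, and $\int v\psi_1'\,d\nu_1=\langle\psi_1,\mathsf Dv\rangle$. A function orthogonal to all $\mathsf Dv$ has zero distributional derivative, so it is constant. These functions are thus dense among the centered functions. Consequently,
$$\sup_{v\ne0}\frac{\langle\psi_1,\mathsf Dv\rangle}{\|\mathsf Dv\|}=\sigma_2,\qquad\inf_v\Big(\tfrac12\|\mathsf Dv\|^2-\langle\psi_1,\mathsf Dv\rangle\Big)=-\frac{\sigma_2^2}2.\tag{14}$$

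Fix $v$ with $\langle\psi_1,\mathsf Dv\rangle>0$. The field $V(z)=(v(z_1),\dots,v(z_d))$ is admissible, with $m=d\langle\psi_1,\mathsf Dv\rangle$. Lemma A.2 applies because $\omega^2\le2M\kappa=o(d)$.

Put $Y=\sum_n\mathsf Dv(z_n)$. Taylor's formula gives $\ell=\theta Y+O(\theta^2d)$ uniformly in $z$, and $\theta^2d\to0$. By (11) and Jensen's inequality,
$$d_H(\beta,b)\le(1+o(1))\,\theta\,\mathbb E_{\hat q_j}|Y|+o(1).$$
For small $\lambda>0$, independence of the coordinates under $\nu$ and (F3) give
$$\lambda\,\mathbb E_{\hat q_j}|Y|\le\kappa+\log2+\tfrac12d\lambda^2\|\mathsf Dv\|^2(1+O(\lambda)).$$
Choose $\lambda=\|\mathsf Dv\|^{-1}\sqrt{2(\kappa+\log2)/d}$, which tends to zero. Then
$$d_H(\beta,b)\le(1+o(1))\,\frac{\Lambda\|\mathsf Dv\|}{\langle\psi_1,\mathsf Dv\rangle}\sqrt{\frac{2(\kappa+\log2)}d}+o(1).$$
The term $\log2$ contributes $o(1)$ because $\Lambda=o(\sqrt d)$. Since $v$ is arbitrary, (14) completes the proof. ∎

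### A.3 Proof of Theorem 4.3

*Step 1: the KL problem splits.* For a probability plan $\pi$, put
$$F(\pi)=\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\|p\otimes q)+\tau_1\mathrm{KL}(\pi_x\|p)+\tau_2\mathrm{KL}(\pi_y\|q).$$
At $\gamma=\mathsf m\pi$, the objective (1) equals
$$\mathsf mF(\pi)+(\varepsilon+\tau_1+\tau_2)(\mathsf m\log\mathsf m-\mathsf m+1).$$
Every minimizer of $F$ therefore gives a solution of (1), with positive mass.

Define $F$ in the same way for the attribute alone, the features alone, or one i.i.d. coordinate. For large $d$ we have $\tau_1,\tau_2>\varepsilon_0$. The logarithmic terms of $c$ can then be absorbed into the marginal divergences. For example, $\mu$ is replaced by the normalization of $\mu^{1-\varepsilon_0/\tau_1}$. Each version of $F$ is thus lower semicontinuous with weakly compact sublevel sets, and attains its minimum.

The cost is additive over blocks of coordinates. Relative entropy with respect to a product is superadditive, with equality for products. Hence the product of the block minimizers minimizes $F$. We analyze this solution, writing $\tau=\min(\tau_1,\tau_2)\asymp\Delta^2$.

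*Step 2: the attribute.* Let $P_{ij}$ be the mass sent from interval $i$ to interval $j$. On this cell, $c=\frac{\Delta^2}2\mathbf 1_{i\ne j}+O(\Delta)$. Put
$$\Psi(P)=P_{12}+P_{21}+\frac{\mathrm{KL}(\alpha\|a)}{h_1}+\frac{\mathrm{KL}(\beta\|b)}{h_2}.$$
Let $\kappa_0$ be the sum of the within-class attribute divergences on both sides, weighted by $\alpha$ and $\beta$. The chain rule for KL gives
$$F\ge\tfrac{\Delta^2}2\Psi(P)+\tau\kappa_0-O(\Delta).$$
A plan that is uniform on each cell has $F\le\frac{\Delta^2}2\Psi(P)+O(\Delta)$. The minimizer therefore satisfies $\Psi(P)\le\min\Psi+O(1/\Delta)$ and $\kappa_0=O(1/\Delta)$.

For given $\alpha,\beta$, the least value of $P_{12}+P_{21}$ is $|\alpha_1-\beta_1|$, attained at a unique $P$. The resulting function of $(\alpha,\beta)$ is strictly convex. Its subgradient condition is solved by
$$\operatorname{logit}\alpha_1=\operatorname{logit}a_1-\varsigma h_1,\qquad\operatorname{logit}\beta_1=\operatorname{logit}b_1+\varsigma h_2,\qquad\varsigma=\min\Big(1,\frac{\Gamma}{h_1+h_2}\Big).$$
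By compactness, $P$ converges to the corresponding minimizer. Hence $\mathrm{keep}\to\mathcal K(h_1,h_2)$. All limiting class weights are positive, so each within-class attribute divergence tends to zero.

*Step 3: the features.* Let $\pi$ now denote the feature minimizer. Put $\kappa_1=\mathrm{KL}(\pi_u\|\mu)$ and $\kappa_2=\mathrm{KL}(\pi_z\|\nu)$. The definition of the potentials gives
$$\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\|\mu\otimes\nu)\ge\int\phi\,d\pi_u+\int\psi\,d\pi_z,$$
with equality at $\pi^0$. Hence
$$0\ge F(\pi)-F(\pi^0)\ge\int\phi\,d(\pi_u-\mu)+\int\psi\,d(\pi_z-\nu)+\tau_1\kappa_1+\tau_2\kappa_2.\tag{15}$$
By (7) and Talagrand's inequality, $|\int\psi\,d(\pi_z-\nu)|\le C(\sqrt{d\kappa_2}+\kappa_2)$, and likewise for $\phi$. Since $\tau\to\infty$, inequality (15) gives $\kappa_1+\kappa_2=O(d/\tau^2)$.

By Step 2, $\kappa=\max(\kappa_1,\kappa_2)+o(1)$. This proves (i).

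For (ii), take $h_1+h_2\ge\Gamma$ in (i). For the converse, apply Theorem 4.2(ii) along a subsequence on which $\Delta=O(d^{1/4})$.

*Step 4: the exact constant.* For i.i.d. features, apply Step 3 to a single coordinate, for which $\kappa_n=O(\tau^{-2})$. The potential $\psi_1$ grows at most quadratically, so its log-moment generating function under $\nu_1$ is smooth near zero. Applying (F3) to $-\lambda\psi_1$ with $\lambda=\sqrt{2\kappa_2}/\sigma_2$ gives
$$\int\psi_1\,d(\pi_z-\nu_1)\ge-\sigma_2\sqrt{2\kappa_2}-O(\tau^{-2}).$$
The same holds on the source side. Completing the squares in (15), we find
$$F(\pi)-F(\pi^0)\ge\sum_{n=1}^2\Big[\frac{\tau_n}2\Big(\sqrt{2\kappa_n}-\frac{\sigma_n}{\tau_n}\Big)^2-\frac{\sigma_n^2}{2\tau_n}\Big]-O(\tau^{-2}).\tag{16}$$

For a matching upper bound, fix $v_1,v_2\in C_c^2(\mathbb R)$ and push $\pi^0$ forward by
$$(u,z)\mapsto\big(u-v_1(u)/\tau_1,\ z-v_2(z)/\tau_2\big).$$
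Both coordinate maps are bijections for large $\tau$, so the mutual information is unchanged. By (3), the target map changes the cost by $-\langle\psi_1,\mathsf Dv_2\rangle/\tau_2+O(\tau^{-2})$.

Let $\ell$ be as in (10) for this one-dimensional map. The new target marginal has divergence
$$-\int\ell\,d\nu_1=\int(e^\ell-1-\ell)\,d\nu_1=\frac{\|\mathsf Dv_2\|^2}{2\tau_2^2}+O(\tau^{-3}).$$
The source side is analogous. Optimizing over $v_1,v_2$ by (14) gives
$$F(\pi)-F(\pi^0)\le-\sum_{n=1}^2\frac{\sigma_n^2}{2\tau_n}+o(\tau^{-1}).$$
Comparison with (16) shows that $\kappa_n\sim\sigma_n^2/(2\tau_n^2)$ per coordinate. For $\tau_n=\sigma_n\Delta^2/(2r)$, summing over the $d$ coordinates gives $\kappa\sim2r^2d/\Delta^4$. This proves attainment in (iii).

Conversely, take any solutions within the stated budget. Theorem 4.2(iii) gives
$$|\operatorname{logit}\alpha_1-\operatorname{logit}a_1|\le\frac r{\sigma_1}+o(1),\qquad|\operatorname{logit}\beta_1-\operatorname{logit}b_1|\le\frac r{\sigma_2}+o(1).$$
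The upper bound in (iii) follows from $\mathrm{keep}\le1-(\alpha_1-\beta_1)_+$. ∎

### A.4 Proof of Theorem 4.4 and Corollary 4.5

*Step 1: distortion inside the classes.* Put $I=\mathcal I(\pi_y\|q)$ and $E=\mathrm{OPT}+\tau\eta+\xi$. By convexity, $\mathcal I(\pi^{\rm or}_y\|q)\le\eta$. Comparing $\pi$ with $\pi^{\rm or}$ in (5) gives
$$\mathcal C(\pi)+\tau I\le E.\tag{17}$$
Write $\pi_y=h^2q$. By (2) and $\mathrm{LSI}(M)$,
$$\sum_j\beta_j\mathrm{KL}(\hat q_j\|q_j)\le\frac M2\sum_j4b_j\int|\nabla h|^2dq_j=\frac M2I.\tag{18}$$

*Step 2: a plan feasible for the oracle.* Draw $(x,y)\sim\pi$ and the label $j$. Then draw $\tilde y$ given $(y,j)$ from an optimal coupling of $\hat q_j$ and $q_j$. The law $\tilde\pi$ of $(x,\tilde y)$ has target marginal $\sum_j\beta_jq_j$, so it is feasible for (6). By Talagrand's inequality and (18),
$$\mathbb E|y-\tilde y|^2\le M^2I.\tag{19}$$

Since $x\to y\to\tilde y$ is a Markov chain, $\mathrm{MI}(\tilde\pi)\le\mathrm{MI}(\pi)$. Also $\tilde\pi_y=\pi_yP$, where $P$ draws the label and then resamples from its class. This kernel preserves $q$, so $\mathrm{KL}(\tilde\pi_y\|q)\le\mathrm{KL}(\pi_y\|q)$. By (8), the entropic term of $\mathcal C$ does not increase.

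*Step 3: the cost.* By (17), $\mathbb E|x-y|^2\le2E$. Cauchy–Schwarz, (19) and $\tau\ge2M^2$ give
$$\mathcal C(\tilde\pi)-\mathcal C(\pi)\le M\sqrt{2EI}+\frac{M^2I}2\le\frac{\tau I}2+\frac{2M^2E}\tau .$$
Adding (17), we obtain
$$\big(\mathcal C(\tilde\pi)-\mathrm{OPT}\big)+\frac{\tau I}2\le\tau\eta+\xi+\frac{2M^2E}{\tau}\le\mathcal E .$$
Both terms on the left are nonnegative. With (18) and (19), this proves all claims of the theorem except the last.

For $\varepsilon>0$, the functional $\mathcal C/\varepsilon$ equals, up to a constant, the relative entropy with respect to the probability measure proportional to $e^{-|x-y|^2/(2\varepsilon)}p\otimes q$. The plan $\pi^{\rm or}$ minimizes it over a convex set containing $\tilde\pi$. Csiszár's Pythagorean inequality [7, Theorem 2.2] therefore gives
$$\varepsilon\,\mathrm{KL}(\tilde\pi\|\pi^{\rm or})\le\mathcal C(\tilde\pi)-\mathrm{OPT}\le\mathcal E .$$
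This proves Theorem 4.4.

*Step 4: the corollary.* The plan $\big(\sum_ka_k\rho_k\otimes\rho_k\big)\otimes\pi^0$ is feasible for (6). Its attribute part has cost at most $M$. Its density relative to the product of the attribute laws of $p$ and $q$ is at most $1/\min_kb_k$. Therefore
$$\mathrm{OPT}\le J(\pi^0)+C\le C'd,$$
and $\mathcal E\le C$ for the stated parameters. The bound on the weighted distortion follows from the theorem.

Write $\tilde y=(\tilde t,\tilde z)$. The pair $(u,\tilde z)$ couples $\mu$ and $\nu$, so
$$\mathcal C(\tilde\pi)\ge\tfrac12\mathbb E|s-\tilde t|^2+J(\pi^0).$$
It follows that $\mathbb E|s-\tilde t|^2\le C$.

Let $e_k$ be the mean of $\rho_k$. Given $i$, the attribute $s$ has law $\rho_i$. Given $j$, the attribute $\tilde t$ has law $\rho_j$. The triangle inequality in $L^2$ gives
$$\Delta_0\sqrt{1-\mathrm{keep}}\le\|e_i-e_j\|_{L^2}\le2\sqrt M+\|s-\tilde t\|_{L^2}\le C .$$

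Finally, the source classes are undistorted, and $\beta_j\ge a_j-(1-\mathrm{keep})$. If all $a_j>0$ and $\Delta_0$ is large enough, then $\beta_j\ge a_j/2$ for every $j$. Hence $\kappa=O(1/d)$. ∎

## B Limitations

The barrier is proved for bounded attributes and for features that are independent of the class. We do not claim that the image codes used in [12] satisfy these assumptions. The exact curve further requires two classes and i.i.d. features.

Accuracy and distortion are measured under the normalized plan. This agrees with drawing test inputs from $p$ when the source marginal is fixed, a case covered by Theorems 4.2 and 4.4. We do not analyze how the conditionals extrapolate to inputs that a relaxed source marginal has nearly discarded.

The Fisher relaxation inherits the behavior of the oracle (6). If one target class is much cheaper for every source point, both can concentrate on it. All results concern population problems, and we give no solver or finite-sample guarantee for (5).
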